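# Multiple testing with an optimal number of permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Barry and Ramdas showed that the false discovery rate (FDR) of $M$ Monte Carlo tests can be controlled at level $\alpha$ with about $(h/\alpha)\log M$ permutations per hypothesis, if a hypothesis is given up after $h$ losses. Their guarantee requires positively dependent data and independently drawn permutations. Without these assumptions, their approach pays a second factor of $\log M$. In this paper, we determine how many permutations FDR control actually needs. We prove that the leading constant in their bound cannot be improved, even for independent data, and that arbitrary dependence does not increase it. An optimal method draws a uniformly random total budget and rejects all hypotheses that are still being sampled when the budget runs out. It also halves the worst-case expected number of permutations, which is again optimal. In contrast, every nonrandomized symmetric procedure for arbitrarily dependent p-values needs order $\log^2 M$ permutations per hypothesis. Finally, we find the optimal power for smaller budgets. With $(b/\alpha)\log M$ permutations per hypothesis, $\alpha\le b\le 1$, the best guaranteed probability of detecting an arbitrarily strong signal tends to $b(1+\log(1/b))$.

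## 1 Introduction

A Monte Carlo permutation test compares an observed statistic $Y_0$ with generated statistics $Y_1,\ldots,Y_B$ through the p-value

$$P_B^{\mathrm{perm}}=\frac{1+\sum_{t=1}^B \mathbb 1\{Y_t\ge Y_0\}}{1+B}.\tag{1}$$

However strong the signal, it cannot reject at level $\alpha$ unless $B\ge 1/\alpha-1$. We ask for the multiple testing counterpart of this threshold: *how many permutations per hypothesis are needed to control the FDR over $M$ hypotheses without missing the strongest signals, and how does this number depend on the dependence between the tests?*

Fischer, Barry and Ramdas [7] gave an upper bound. They applied the Benjamini-Hochberg (BH) procedure [2] to anytime-valid Besag-Clifford (BC) p-values, giving up a hypothesis after $h$ losses, that is, after $h$ draws with $Y_t\ge Y_0$. This needs at most about $(h/\alpha)\log M$ permutations per hypothesis. They proved FDR control under positive regression dependence (PRDS), provided each hypothesis has its own independent permutations. For arbitrary dependence, including that caused by shared permutations, their framework offers the Benjamini-Yekutieli (BY) procedure [3], for which the bound becomes $(h/\alpha)\log^2M$.

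One logarithm thus pays for the sampling and a second one for the dependence. We show that the first is unavoidable and that the second can be removed entirely (Table 1).

| Method | Dependence allowed | Maximum | Worst-case expectation |
|---|---|---|---|
| BH with anytime-valid BC [7] | PRDS, independent permutations | $1$ | $1$ |
| BY with anytime-valid BC [7] | arbitrary | $\log M$ | $\log M$ |
| Random budget (Algorithm 1) | arbitrary | $1$ | $1/2$ |
| Any method that waits for $h$ losses | none | $\ge 1$ | $\ge 1/2$ |

*Table 1: Permutations per hypothesis in units of $(h/\alpha)\log M$, up to factors $1+o(1)$, for $\alpha\le1/2$.*

The closest earlier work falls into three groups.

1. Sequential p-values [4, 8] are combined with a multiple testing procedure [7, 12]. This yields upper bounds on the effort of particular methods.
2. The decisions of a reference method are reproduced with high probability. The reference is based either on the limiting p-values [9, 11] or on (1) with a large fixed $B$ [16]. For the latter task, Zhang, Zou and Tse [16] showed that $\sqrt B$ permutations per hypothesis are optimal up to logarithmic factors.
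3. Procedures for arbitrary dependence are modified by reshaping [5], closure [15] or randomization. Xu and Ramdas [14] improved BY using one uniform random variable, and Bai and Ramdas [1] study general e-value rules that randomize the number of rejections.

The lower bounds in the second group concern agreement with the reference method, which is much more demanding than FDR control. The third group takes the p-values or e-values as given and does not count their cost. As a function of the final p-values, our Algorithm 1 also randomizes the number of rejections. We claim no novelty for that device, which we use to control the running time.

**Our contributions.** To our knowledge, we give the first sharp bounds on the number of permutations required for FDR control.

1. A random budget controls the FDR in finite samples under arbitrary dependence, with at most $(1+o(1))U(h/\alpha)\log M$ permutations per hypothesis, where $U$ is uniform on $(0,1)$ (Theorem 3.1 and Corollary 3.2).
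2. This running time is asymptotically minimax among all procedures that wait for $h$ losses, even under independence. This holds for the maximum, the expectation and every nondecreasing convex cost (Theorem 4.1 and Corollary 4.2).
3. Nonrandomized symmetric procedures for arbitrarily dependent p-values need at least $(1-\alpha-o(1))(h/\alpha)\log^2M$ permutations per hypothesis in the worst case (Theorem 4.4).
4. Without any restriction on when a hypothesis is given up, we determine the exact limiting trade-off between budget and guaranteed power (Theorem 5.1).

**Paper outline.** Section 2 fixes the setting and recaps the anytime-valid BC method. Section 3 introduces the random budget and Section 4 shows its optimality. Section 5 treats arbitrary budgets. The proofs are collected in Appendix A.

## 2 Sequential permutation procedures

For each $i\in\{1,\ldots,M\}$, the null hypothesis $H_0^i$ states that $Y_0^i,Y_1^i,\ldots$ are exchangeable. Let $I_0$ index the true hypotheses. For a rejection set $R$, the false discovery proportion is $\mathrm{FDP}=|R\cap I_0|/(|R|\vee1)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. Throughout, $\alpha\in(0,1)$ and $h\in\mathbb N$ are fixed and limits refer to $M\to\infty$.

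We call $\mathbb 1\{Y_t^i\ge Y_0^i\}$ a loss indicator and write $L_t^i$ for the number of losses in the first $t$ draws. Let $\gamma_i=\inf\{t:L_t^i=h\}$. Validity of (1) gives

$$\mathbb P(\gamma_i>y)=\mathbb P\big(L^i_{\lfloor y\rfloor}\le h-1\big)\le\min(1,h/y)\qquad(i\in I_0,\ y>0).\tag{2}$$

Hence $h/\gamma_i$ is a p-value, namely the BC p-value [4].

**Two classes of models.** *Arbitrary dependence* allows any joint distribution of all the statistics, provided the sequence of each true hypothesis is exchangeable. In an *independent model*, the hypotheses are mutually independent and the loss indicators of $H_0^i$ are i.i.d. Bernoulli$(p_i)$ given the limiting p-value $p_i$. Here $p_i$ is uniform for $i\in I_0$ and a fixed number in $[0,1]$ otherwise. Such a model is realized by $Y_0^i=1-p_i$ and independent uniform $Y_1^i,Y_2^i,\ldots$.

**Procedures.** A procedure repeatedly selects a hypothesis and observes its next loss indicator. Its choices may depend on all indicators seen so far and on external randomness. It stops after finitely many steps and reports $R$. Let $\tau_i$ be the number of draws for $H_0^i$, and put

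$$\bar\tau=\frac1M\sum_{i=1}^M\tau_i,\qquad C=\frac{\bar\tau}{(h/\alpha)\log M}.$$

Some power requirement is needed, since rejecting nothing costs nothing. We call a procedure *$h$-patient* if it never accepts a hypothesis before seeing $h$ losses, meaning that $i\notin R$ implies $\tau_i\ge\gamma_i$. For example, BH applied to (1) with $B\ge hM/\alpha-1$ is $h$-patient. We drop this requirement in Section 5.

**The anytime-valid BC method.** The anytime-valid BC p-value [7, 8] equals $h/(t+h-L_t^i)$ for $t\le\gamma_i$ and $h/\gamma_i$ afterwards. The method of [7] samples all active hypotheses in rounds and applies a multiple testing procedure to the current p-values after each round. A hypothesis is deactivated once it is rejected or has $h$ losses, so the method is $h$-patient.

With BH, fewer than $hM/(\alpha(t+1))$ hypotheses can remain active after round $t$. Summing over $t$, as in [7, Proposition 4.4], yields

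$$\bar\tau\le\frac h\alpha(1+\log M).\tag{3}$$

For BY, $\alpha$ is replaced by $\alpha/\mathcal H_M$, where $\mathcal H_M=\sum_{k=1}^M1/k$.

## 3 FDR control with a random budget

Suppose we interrupt the sampling in some round and reject all active hypotheses. The resulting FDP is the fraction of that round's work which is spent on true hypotheses. Averaged over the running time, the FDP is therefore the share of the total work spent on true hypotheses. By (2), each of them attracts only logarithmically many draws in expectation, whatever the dependence. This suggests interrupting at a random time.

> **Algorithm 1** (Multiple testing with a random budget)
>
> **Input:** Parameter $h$ and total budget $K>0$. **Output:** Rejection set $R$.
>
> 1. Set $A=\{1,\ldots,M\}$ and $W=0$.
> 2. While $A\ne\emptyset$ and $W+|A|\le K$: draw one statistic for each $i\in A$, increase $W$ by $|A|$, and remove from $A$ all hypotheses with $h$ losses.
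> 3. Return $R=A$.

The algorithm is $h$-patient and makes at most $K$ draws. Each round may use the same permutation for all active hypotheses.

**Theorem 3.1.** *Let $K$ be independent of all test statistics and have a nonincreasing density on $(0,\infty)$. Under arbitrary dependence, Algorithm 1 satisfies*

$$\mathrm{FDR}\le|I_0|\;\mathbb E[\min(1,h/K)].$$

The right-hand side is the bound that (2) would give for the expected number of surviving true hypotheses if *each* hypothesis received the entire budget. For FDR control, one such budget suffices for all hypotheses together.

Let $\Lambda>1$ be the unique solution of $\Lambda=1+\log(M\Lambda/\alpha)$, so that $\Lambda=\log M+\log\log M+O(1)$. The *uniform budget* is

$$K=UN,\qquad N=\frac{hM\Lambda}{\alpha},\qquad U\sim\mathrm{Unif}(0,1).\tag{4}$$

**Corollary 3.2.** *Under arbitrary dependence, Algorithm 1 with budget (4) satisfies*

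$$\mathrm{FDR}\le\alpha\frac{|I_0|}M\qquad\text{and}\qquad\bar\tau\le U\frac{h\Lambda}\alpha .$$

*Almost surely, it makes all rejections that BH makes on the BC p-values $h/\gamma_i$ at level $\alpha/(U\Lambda)$.*

Since $\Lambda/\mathcal H_M\to1$, the algorithm always makes all rejections of BY at level $(1-o(1))\alpha$, while its worst-case effort is smaller by a factor of $\log M$. The factor $1/U$ in the level corresponds to the gain of the randomized BY procedure [14].

**Example 1.** Let $M=10^6$, $\alpha=0.1$ and $h=10$, so that $\Lambda\approx20.12$. Algorithm 1 needs at most $2012$ permutations per hypothesis, and at most $1006$ in expectation. The bound (3) is about $1482$ for BH and about $21\,300$ for BY.

## 4 Optimality of the uniform budget

### 4.1 A lower bound under independence

A general procedure may sample asynchronously, estimate the distribution of the p-values and exploit independence. The next theorem shows that none of this helps to first order in the worst case.

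**Theorem 4.1.** *For each $M$, consider an $h$-patient procedure that controls the FDR at level $\alpha$ in all independent models. Let $g:[0,\infty)\to[0,1/\alpha]$ be nonincreasing with bounded support and $\int_0^\infty g\le1$. Then*

$$\limsup_{M\to\infty}\ \inf\ \mathbb E[g(C)]\le1,$$

*where the infimum is over independent models.*

Such functions $g$ are p-to-e calibrators [13]. In this sense, the normalized running time behaves like a p-value in the worst case.

To see the idea, suppose that $a$ times as many hypotheses are active at time $t$ as under the global null. Stopping gives an FDP of about $1/a$, whereas continuing costs about $ah$ draws per hypothesis for each unit of $\log t$. We arrange the signals so that the FDP after normalized effort $c$ is about $\alpha g(c)$. This uses a range of $\log t$ of length $(\int g)\log M$, and a range of length $\log M$ is available.

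**Corollary 4.2.** *For the procedures in Theorem 4.1, the following bounds hold, with suprema over independent models.*

*(a) For every $x\in[\alpha,1)$, we have $\liminf_M\sup\mathbb P(C>x)\ge1-x$. In particular, any sure upper bound on $\bar\tau$ is at least $(1-o(1))(h/\alpha)\log M$.*

*(b) If $\alpha\le1/2$ and $\varphi:[0,\infty)\to\mathbb R$ is nondecreasing and convex, then $\liminf_M\sup\mathbb E[\varphi(C)]\ge\mathbb E[\varphi(U)]$. In particular, $\sup\mathbb E[\bar\tau]\ge(\tfrac12-o(1))(h/\alpha)\log M$.*

*Algorithm 1 with budget (4) attains all these bounds simultaneously under arbitrary dependence.*

The restriction $x\ge\alpha$ is necessary, because a procedure may reject everything without sampling with any probability below $\alpha$.

### 4.2 The BH procedure with anytime-valid BC p-values

By Corollary 4.2(a), the constant in (3) is optimal among all $h$-patient procedures. For the expected effort, BH misses the optimum by a factor of two.

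**Proposition 4.3.** *For BH with anytime-valid BC p-values, the supremum of $\mathbb E[C]$ over independent models tends to $1$.*

### 4.3 The price of not randomizing

Under arbitrary dependence, [7, Theorem 3.1] allows any monotone procedure that controls the FDR for arbitrarily dependent p-values. One might hope that a better choice than BY removes the second logarithm. We call a procedure *symmetric* if relabeling its input p-values relabels its rejections accordingly.

**Theorem 4.4.** *Let $\boldsymbol d$ be a nonrandomized symmetric procedure that controls the FDR at level $\alpha$ for arbitrarily dependent p-values. If $\boldsymbol d$ is applied to anytime-valid BC p-values as in Section 2, there are loss sequences for which*

$$\bar\tau\ge(1-\alpha-o(1))\frac h\alpha\log^2M .$$

*The $o(1)$ term does not depend on $\boldsymbol d$.*

This covers the reshaped step-up procedures of [5] and their symmetric improvements by closure [15]. By (3), BY is optimal in this class up to the factor $1-\alpha$.

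The form of the randomization also matters. For $U\ge1/2$, the randomized BY procedure [14] rejects no more than BH at level $2\alpha/\mathcal H_M$. It then makes no rejection if $\gamma_j=\lceil hM\mathcal H_M/(2\alpha j)\rceil-1$ for all $j$, so its worst-case expected effort remains of order $\log^2M$.

## 5 A general trade-off: Optimal power for a given budget

We now allow procedures that give up hypotheses at any time. Call $H_0^i$ a *clear signal* if it almost surely has no losses. In an independent model this means $p_i=0$. The *guaranteed power* of a procedure over a class of models is the infimum of $\mathbb P(i\in R)$ over all these models and all their clear signals $i$.

Let $\Pi_M(b)$ be the supremum of the guaranteed power over all procedures that control the FDR at level $\alpha$ in the class and surely satisfy $\bar\tau\le(b/\alpha)\log M$.

**Theorem 5.1.** *For every $b>0$, both for independent models and under arbitrary dependence,*

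$$\lim_{M\to\infty}\Pi_M(b)=\min_{0<v\le1}\Big\{v+\max\big(b\log(1/v),\ \alpha(1-v)\big)\Big\}.\tag{5}$$

*The limit equals $b(1+\log(1/b))$ for $\alpha\le b\le1$, equals $1$ for $b\ge1$, and tends to $\alpha$ as $b\downarrow0$.*

Thus $(\log M)/\alpha$ is the multiple testing counterpart of the threshold $1/\alpha-1$. With $o(\log M)$ permutations per hypothesis, no procedure asymptotically guarantees more power than rejecting everything with probability $\alpha$.

The obvious way to meet a smaller budget is to test a random fraction $b$ of the hypotheses, which gives power $b$. The optimum is considerably better: half the budget yields power $0.85$. It is attained by drawing $U$ first and discarding hypotheses only when the budget $UN$ is unaffordable.

> **Algorithm 2** (Random budget with subsampling)
>
> **Input:** Level $\alpha$, fraction $b\in(0,1)$ and grid size $Q\in\mathbb N$. **Output:** Rejection set $R$.
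>
> 1. Draw $U\sim\mathrm{Unif}(0,1)$. Put $k=\lceil QU\rceil$ and $F_k=\min(1,bQ/k)$.
> 2. Retain each hypothesis independently with probability $F_k$ and accept the others.
> 3. Run Algorithm 1 on the retained hypotheses with $h=1$ and $K=F_kUN$, where $N=M\Lambda/\alpha$.

**Proposition 5.2.** *Algorithm 2 satisfies $\bar\tau\le b\Lambda/\alpha$ and rejects each clear signal with probability $Q^{-1}\sum_{k=1}^QF_k$. Under arbitrary dependence,*

$$\mathrm{FDR}\le\alpha+\alpha\Lambda^{-1/2}+4Qb^{-1/2}\Lambda^{-1/4}.$$

The excess vanishes uniformly over all models, so running the algorithm at a slightly smaller level gives exact control for large $M$. The convergence is slow, however, and we use Algorithm 2 only to establish (5).

## 6 Conclusion

Our results give three answers to the question of what FDR control costs.

1. Detecting all clear signals takes $(\log M)/\alpha$ permutations per hypothesis in the worst case. Waiting for $h$ losses multiplies this by $h$.
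2. To first order, this number is the same under independence and under arbitrary dependence. So is the optimal power for every smaller budget.
3. A uniformly distributed running time is minimax, and the second logarithm cannot be removed by a nonrandomized symmetric p-value procedure.

These are worst-case statements about procedures based on loss indicators. When PRDS and independent permutations are justified, BH tests at level $\alpha$ instead of $\alpha/(U\Lambda)$ and will often be more powerful and faster. Moreover, our FDR guarantee averages over $U$, which must be drawn once and independently of the data. Small values of $U$ can produce a large FDP. We leave open whether dependence affects the second-order term of the optimal budget.

## A Omitted proofs

### A.1 The random budget

For $y\ge0$, put $A(y)=\{i:\gamma_i>y\}$ and $W(y)=\sum_i\min(\gamma_i,y)$. The function $W$ is continuous with right derivative $|A(y)|$. After $t$ rounds, Algorithm 1 has made $W(t)$ draws and its active set is $A(t)$.

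**Proof of Theorem 3.1.** If $K\ge W(\infty)$, nothing is rejected. Otherwise there is a unique $y$ with $W(y)=K$. Since $W(\lfloor y\rfloor)\le K<W(\lfloor y\rfloor+1)$, the algorithm returns $A(\lfloor y\rfloor)=A(y)$.

Let $f$ be the density of $K$. The substitution $K=W(y)$ gives

$$\mathbb E[\mathrm{FDP}\mid\gamma_1,\ldots,\gamma_M]=\int_0^\infty|A(y)\cap I_0|\,f(W(y))\,dy\le\int_0^\infty|A(y)\cap I_0|\,f(y)\,dy,$$

because $W(y)\ge y$ whenever $A(y)\neq\emptyset$. Take expectations and apply (2). ∎

**Proof of Corollary 3.2.** We have $\mathbb E[\min(1,h/K)]=(h/N)(1+\log(N/h))=\alpha/M$ and $M\bar\tau\le K$, which gives the two bounds.

Suppose BH at level $\alpha/(U\Lambda)$ rejects $r\ge1$ hypotheses. They satisfy $\gamma_i\ge K/r$, and the inequality is strict almost surely since $K$ is almost surely irrational. Hence $W(\infty)>W(K/r)\ge K$. The solution of $W(y)=K$ is therefore at most $K/r$, and all $r$ hypotheses belong to $A(y)$. ∎

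### A.2 The lower bound for patient procedures

We use a two-group model [6] whose local false discovery rate is a step function of $\log p$. Fix $\delta>0$ and $1\le a_1\le\cdots\le a_J$, not depending on $M$, with

$$\sum_{j=1}^J\frac{\delta}{\alpha a_j}<1.\tag{6}$$

Choose $s_0>0$ so small that $s_j=s_0+\sum_{k\le j}\delta/(\alpha a_k)$ satisfies $s_J<1$. Put $x_j=M^{-s_j}$. Let $a(p)$ equal $1$ on $(x_0,1]$, $a_j$ on $(x_j,x_{j-1}]$, and $a_J$ on $(0,x_J]$.

Draw the $p_i$ independently from the law with density $\nu a(p)$ on $(0,1]$ and an atom $\eta=\nu x_J$ at zero. The normalizing constant satisfies $\nu\le1$ and $\nu\to1$. Given the $p_i$, declare the hypotheses true independently with probabilities $1/a(p_i)$, read as zero if $p_i=0$. Independently of these labels, generate Bernoulli$(p_i)$ loss indicators.

The $p_i$ of a true hypothesis is then uniform. Conditioning on $I_0$ and $(p_i)_{i\notin I_0}$ shows that this is a mixture of independent models. A procedure that is valid in all independent models therefore has $\mathrm{FDR}\le\alpha$ in the mixture.

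Write $\ell=\log M$ and, for $j=1,\ldots,J$,

$$r_j=Mx_j\ell^2,\qquad t_j=\lfloor1/(x_j\ell^3)\rfloor,\qquad\mu_j=\mathbb E[\min(\gamma_i,t_j)].$$

Note that $t_j\to\infty$, $t_j=o(M)$, $r_jt_j=o(M)$ and $M\eta\to\infty$. Define the *depth* $D=\#\{j:|R|\le r_j\}$. As the $r_j$ decrease, $D\ge j$ holds exactly when $|R|\le r_j$. Set $1/a_{J+1}=0$.

**Lemma A.1.** *The following hold in the mixture.*

*(i) If $\mathrm{FDR}\le\alpha$, then $\mathbb E[1/a_{D+1}]\le\alpha+o(1)$.*

*(ii) For each $j$, we have $\mu_j\ge(1-o(1))\,j\delta\,h\ell/\alpha$.*

*(iii) For an $h$-patient procedure and every $\varepsilon>0$, we have $\mathbb P(C\ge D\delta-\varepsilon)\to1$.*

*Proof.* (i) Let $\mathcal E$ be the event that $\#\{i:p_i\le x_j\}\le Mx_j\ell$ for all $j=1,\ldots,J$. Since $\mathbb P(p_i\le x_j)\le(1+a_J)x_j$, Markov's inequality gives $\mathbb P(\mathcal E)\to1$. Given the $p_i$, the labels are independent of $R$, so

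$$\mathrm{FDR}=\mathbb E\Big[\frac1{|R|\vee1}\sum_{i\in R}\frac1{a(p_i)}\Big].$$

On $\mathcal E\cap\{D=j-1\}$ with $j\le J$, we have $|R|>r_j$. At least a fraction $1-1/\ell$ of the rejected hypotheses then have $p_i>x_j$, and hence $a(p_i)\le a_j$. Consequently $\alpha\ge(1-1/\ell)\,\mathbb E[\mathbb 1_{\mathcal E}/a_{D+1}]$.

(ii) Given $p_i=p>0$, the variable $\gamma_i$ has mean $h/p$ and second moment at most $h(h+1)/p^2$. From $\min(\gamma,t)\ge\gamma-\gamma^2/t$ we obtain

$$\mathbb E[\min(\gamma_i,t_j)\mid p_i=p]\ge\frac hp\Big(1-\frac{h+1}{pt_j}\Big).$$

The bracket is $1-o(1)$ uniformly over $p\ge x_j\ell^4$. The claim follows from $\nu\to1$ and

$$\int_{x_j\ell^4}^{x_0}\frac{a(p)}p\,dp\ge\ell\sum_{k\le j}a_k(s_k-s_{k-1})-4a_J\log\ell=\frac{j\delta\ell}\alpha-4a_J\log\ell .$$

(iii) On $\{D=j\}$ with $j\ge1$, patience gives

$$M\bar\tau\ge\sum_{i\notin R}\gamma_i\ge\sum_{i=1}^M\min(\gamma_i,t_j)-r_jt_j.$$

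The last sum has mean $M\mu_j$ and variance at most $Mt_j\mu_j=o(M^2\mu_j^2)$. Chebyshev's inequality and (ii) finish the proof. ∎

**Lemma A.2.** *Let $g$ be as in Theorem 4.1 and let $\varepsilon>0$. The parameters of the mixture can be chosen such that all procedures with $\mathrm{FDR}\le\alpha$ satisfy*

$$\mathbb E\big[g((D-1)_+\delta)\big]\le1+\varepsilon+o(1).$$

*Proof.* Let $g$ vanish on $[G,\infty)$. Choose $\delta\in(0,1)$ such that $\kappa=1+(2/\alpha+G+3)\delta\le1+\varepsilon$. Put $J=\lceil G/\delta\rceil+1$ and define $a_j$ by

$$\frac1{\alpha a_j}=\frac{g((j-2)_+\delta)+\delta}\kappa .$$

The $a_j$ are nondecreasing, and $a_1\ge1$ because $\alpha(g(0)+\delta)\le1+\delta\le\kappa$. By monotonicity of $g$, the sum in (6) is at most $(1+2\delta/\alpha+(G+2)\delta)/\kappa<1$.

Finally, $g((D-1)_+\delta)\le\kappa/(\alpha a_{D+1})$. This holds by definition for $D<J$, and both sides vanish for $D=J$. Apply Lemma A.1(i). ∎

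**Proof of Theorem 4.1.** Take the mixture of Lemma A.2. By Lemma A.1(iii), $C\ge(D-1)_+\delta$ with probability tending to one. Since $g$ is bounded and nonincreasing, $\mathbb E[g(C)]\le1+\varepsilon+o(1)$. The infimum over independent models is at most this mixture average, and $\varepsilon$ is arbitrary. ∎

**Proof of Corollary 4.2.** For (a), take $g(c)=\mathbb 1\{c\le x\}/x$.

For (b), put $\lambda=\varphi(1)-\mathbb E[\varphi(U)]$. Convexity gives $\lambda\ge(\varphi(1)-\varphi(0))/2$. If $\lambda=0$, then $\varphi\ge\varphi(1)$ everywhere and the claim is trivial. Otherwise $g=(\varphi(1)-\varphi)_+/\lambda$ integrates to one and is bounded by $2\le1/\alpha$. Now use $\varphi(C)\ge\varphi(1)-\lambda g(C)$.

Attainment follows from $C\le U\Lambda/\log M$. ∎

**Proof of Proposition 4.3.** The upper bound is (3). For the lower bound, fix $\theta\in(\alpha,1)$ and use the mixture with $J=1$, $a_1=\theta/\alpha$ and $\delta=\theta^2$.

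By (2), $\mathbb P(h/\gamma_i\le x)\le a_1x+\eta$. For $k>r_1$, the number of BC p-values not exceeding $\alpha k/M$ is therefore binomial with mean at most $(\theta+\ell^{-2})k$. By Chernoff's inequality, for large $M$ it reaches $k$ with probability at most $e^{-ck}$, where $c>0$ depends only on $\theta$.

The sequential method rejects no more than BH on the final BC p-values. Summing over $k>r_1$ thus shows $\mathbb P(D=1)\to1$. Lemma A.1(iii) gives $\mathbb E[C]\ge\theta^2-o(1)$. Let $\theta\uparrow1$. ∎

### A.3 Nonrandomized procedures

**Proof of Theorem 4.4.** Fix $\theta\in(\alpha,1)$. Put $\omega=\theta/(1-\theta)$, $m=\lfloor M/\log M\rfloor$ and $M_0=M-m$. Let $M$ be so large that $M_0\ge\max(\theta M,\omega m)+1$.

Call a p-value vector *admissible* if its entries lie in $\{h/s:s=h,\ldots,hM^2\}$ and at most $m$ of them are below one. If $\boldsymbol d$ makes $r\ge1$ rejections on it, define its *index* as $n=\lceil\theta r\rceil$ and its *height* as the $n$th largest rejected p-value. Let $\rho_n$ be the maximal height of an admissible vector with index at most $n$, or zero if there is none. In particular, $\rho_0=0$.

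*Step 1: FDR control bounds the heights.* We use a construction in the spirit of Guo and Rao [10]. Put $q_n=M_0(\rho_n-\rho_{n-1})/n$ and $T=\sum_{n=1}^{M_0}q_n$. For each $n$ with $q_n>0$, fix an admissible vector with index $n$ and height $\rho_n$.

Take $M_0$ true and $m$ false hypotheses. With probability $q_n/(T\vee1)$, rearrange the $n$th vector as follows. Its $n$ largest rejected p-values go to a uniformly random $n$-subset of the true hypotheses. Its other entries below one go to false hypotheses, and all remaining p-values equal one. With the remaining probability, all p-values equal one.

For $x<1$, a true hypothesis has a p-value of at most $x$ with probability at most

$$\sum_{n:\rho_n\le x}q_n\frac n{M_0}=\sum_{n:\rho_n\le x}(\rho_n-\rho_{n-1})\le x.$$

So these are valid p-values. By symmetry, each rearranged vector gives $\mathrm{FDP}\ge\theta$. Therefore $\alpha\ge\theta\min(1,T)$, which forces $T\le\alpha/\theta$. Using $\rho_{M_0}\le T$ and summation by parts, we obtain

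$$\rho_{M_0}<1\qquad\text{and}\qquad\sum_{n=1}^{M_0}\frac{\rho_n}{n(n+1)}\le\frac\alpha{\theta M_0}.\tag{7}$$

*Step 2: Loss sequences without rejections.* For $j\le m$, let $\gamma_j$ be the largest $s\in\{h,\ldots,hM^2\}$ with $h/s>\rho_{\lceil\omega j\rceil}$. It exists by (7). For $j>m$, let $\gamma_j=h$. Then $\gamma_j$ is nonincreasing in $j$.

Take loss sequences whose $h$th losses occur at these times. The current p-value vector is always admissible, and its $j$th entry is at least $h/\gamma_j$. Suppose $\boldsymbol d$ makes $r\ge1$ rejections at some time, and put $n=\lceil\theta r\rceil$ and $j=r-n+1$. The height is the $j$th smallest rejected p-value, so it is at least $h/\gamma_j$.

Since $j>(1-\theta)r$, we have $\lceil\omega j\rceil\ge n$. Thus $h/\gamma_j>\rho_n$, by construction if $j\le m$ and by (7) otherwise. This contradicts the definition of $\rho_n$. Hence nothing is rejected and $\tau_j=\gamma_j$ for all $j$.

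*Step 3: The cost.* If $\gamma_1=hM^2$, then $\bar\tau\ge hM$ and we are done. Otherwise $\gamma_j+1\ge h/\rho_{\lceil\omega j\rceil}$ for all $j\le m$. Let the following sums run over $\lceil\omega\rceil<n\le\lfloor\omega m\rfloor$. Monotonicity of $\rho$, the Cauchy-Schwarz inequality and (7) give

$$\frac{M\bar\tau+m}h\ge\int_1^m\frac{dz}{\rho_{\lceil\omega z\rceil}}\ge\frac1\omega\sum_n\frac1{\rho_n}\ge\frac{\theta M_0}{\omega\alpha}\Big(\sum_n\frac1{n+1}\Big)^2=(1-\theta-o(1))\frac M\alpha\log^2M .$$

Let $\theta\downarrow\alpha$. ∎

### A.4 Optimal power

**Proof of Proposition 5.2.** The first two claims hold because $F_kU\le b$ and a clear signal is rejected exactly when it is retained.

For the FDR, condition on $\gamma_1,\ldots,\gamma_M$ and put

$$w(y)=\frac1N\sum_{i=1}^M\min(\gamma_i,y),\qquad w_0(y)=\frac1N\sum_{i\in I_0}\min(\gamma_i,y).$$

Define $\Phi$ by $\Phi(w(y))=w_0(y)$, with $\Phi(u)=w_0(\infty)$ for $u\ge w(\infty)$. This function is nondecreasing and $1$-Lipschitz, and $\Phi(0)=0$. Its right derivative at $u$ is the FDP of Algorithm 1 with budget $uN$. In particular, Corollary 3.2 gives $\mathbb E[\Phi(1)]\le\alpha$.

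Define $\hat w$, $\hat w_0$ and $\hat\Phi_k$ in the same way for a subsample with retention probability $F_k$, dividing by $F_kN$ instead of $N$. The conditional FDR of Algorithm 2 is

$$\sum_{k=1}^Q\mathbb E\big[\hat\Phi_k(k/Q)-\hat\Phi_k((k-1)/Q)\big],\tag{8}$$

where the expectations are over the subsampling.

Put $y_0=N\Lambda^{-1/2}$. By (2), all true hypotheses have $\gamma_i\le y_0$, except on an event of probability at most $M/y_0=\alpha\Lambda^{-1/2}$. Assume that they do. Fix $k$ and $u\in[0,1]$, and let $y$ be the largest number in $[0,y_0]$ with $w(y)\le u$. We claim that

$$|\hat\Phi_k(u)-\Phi(u)|\le|\hat w(y)-w(y)|+|\hat w_0(y)-w_0(y)|.\tag{9}$$

If $w(y)=u$, this follows from $\hat\Phi_k(\hat w(y))=\hat w_0(y)$ and the Lipschitz property. Otherwise $y=y_0$, and both $w_0$ and $\hat w_0$ have reached their final values at $y$. Then $\Phi(u)=w_0(y)$ and

$$\hat w_0(y)\ge\hat\Phi_k(u)\ge\hat\Phi_k(w(y))\ge\hat w_0(y)-|\hat w(y)-w(y)|,$$

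which again gives (9).

The variables $\hat w(y)$ and $\hat w_0(y)$ have means $w(y)$ and $w_0(y)$. Their variances are at most $y_0w(y)/(F_kN)\le b^{-1}\Lambda^{-1/2}$. Hence the right-hand side of (9) has expectation at most $2b^{-1/2}\Lambda^{-1/4}$, and (8) is at most $\Phi(1)+4Qb^{-1/2}\Lambda^{-1/4}$. Averaging over the $\gamma_i$ proves the claim. ∎

**Proof of Theorem 5.1.** It suffices to prove the upper bound for independent models and attainability under arbitrary dependence. Let $h=1$, so that $\gamma_i$ is the time of the first loss.

*Upper bound.* Consider valid procedures with $\bar\tau\le b\ell/\alpha$ and guaranteed power $\beta_M$. In the mixture of Section A.2, let $Z$ be the number of rejected hypotheses with $p_i=0$. Then $\mathbb E[Z]\ge\beta_MM\eta$. We show that, for $j=0,\ldots,J$ and with $b/0=\infty$,

$$\frac{\mathbb E[Z\,\mathbb 1\{D=j\}]}{M\eta}\le\mathbb P(D=j)\min\Big(1,\frac b{j\delta}\Big)+o(1).\tag{10}$$

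The bound with $1$ in place of the minimum holds because $\#\{i:p_i=0\}/(M\eta)\to1$ in $L^1$.

For the other bound, fix $j\ge1$ and write $t=t_j$, $\mu=\mu_j$ and $S(n)=\mathbb P(\gamma_i>n)$. Then $\mu=\sum_{n=0}^{t-1}S(n)$ and $S(t)\ge\nu/(t+1)$. The variables

$$X_i=\frac\mu\eta\mathbb 1\{p_i=0\}-\min(\gamma_i,t)$$

are i.i.d. with mean zero and second moment at most $\mu^2/\eta+t\mu$. Since $M\eta\to\infty$ and $t=o(M)$,

$$\mathbb E\Big|\sum_iX_i\Big|=o(M\mu).\tag{11}$$

Call $i$ a *survivor* if $\tau_i\ge t$ and $\gamma_i>t$. Let $\mathcal G$ be generated by the external randomness, all observed indicators, and the $p_i$ of the survivors.

For fixed external randomness, the event that a particular run occurs prescribes an initial segment of each loss sequence. It is therefore a product event across the independent hypotheses. Consequently, given $\mathcal G$, a non-survivor has the same conditional law as given its own observed segment. There are three cases.

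- If $i$ is a survivor, then $\mathbb E[X_i\mid\mathcal G]=(\mu/\eta)\mathbb 1\{p_i=0\}-t$, where $t\le\tau_i$.
- If $\gamma_i\le\min(\tau_i,t)$, then $\mathbb E[X_i\mid\mathcal G]=-\gamma_i\ge-\tau_i$.
- Otherwise $\tau_i=n<t$ and no loss was seen. Then

$$\mathbb E[X_i\mid\mathcal G]=\frac\mu{S(n)}-n-\sum_{k=n}^{t-1}\frac{S(k)}{S(n)}\ge-\tau_i.$$

Let $Z_1$ be the number of survivors with $p_i=0$. Summing over $i$ gives

$$\frac{Z_1}{M\eta}\le\frac{\bar\tau}\mu+\frac1{M\mu}\mathbb E\Big[\sum_iX_i\,\Big|\,\mathcal G\Big].$$

The first term is at most $b/(j\delta)+o(1)$ by Lemma A.1(ii). The second tends to zero in $L^1$ by (11).

Given $\mathcal G$, each non-survivor has $p_i=0$ with probability at most $\eta/S(t)$. The set $R$ is $\mathcal G$-measurable and has at most $r_j$ elements on $\{D=j\}$. Non-survivors therefore contribute at most $r_j\eta(t+1)/\nu=o(M\eta)$ to the numerator in (10). This proves (10).

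Now fix $v\in(0,1)$ and put

$$\lambda=\max\big(b\log(1/v),\alpha(1-v)\big),\qquad g(c)=\frac{(\min(1,b/c)-v)_+}\lambda .$$

Then $g$ is nonincreasing with bounded support, $g\le1/\alpha$ and $\int g=b\log(1/v)/\lambda\le1$. Choose the mixture according to Lemma A.2 and sum (10) over $j$. This gives

$$\beta_M\le v+\lambda\,\mathbb E[g(D\delta)]+o(1)\le v+\lambda(1+\varepsilon)+o(1).$$

Hence $\limsup\Pi_M(b)\le v+\lambda$. The corresponding bound for $v=1$ is trivial.

*Attainability.* Let $b\le1$, $\alpha'<\alpha$ and $b'<b\alpha'/\alpha$. By Proposition 5.2, Algorithm 2 with parameters $(\alpha',b',Q)$ has $\mathrm{FDR}\le\alpha$ and $\bar\tau\le(b/\alpha)\log M$ for all large $M$. Letting $\alpha'\uparrow\alpha$, $b'\uparrow b$ and $Q\to\infty$ shows that, at every level $\alpha$,

$$\liminf_M\Pi_M(b)\ge\int_0^1\min(1,b/u)\,du=b(1+\log(1/b)).\tag{12}$$

If $b\log(1/b)\ge\alpha(1-b)$, this matches the upper bound at $v=b$. That condition holds for all $b\in[\alpha,1]$. For $b>1$, the limit is one by monotonicity in $b$.

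It remains to treat $b<1$ with $b\log(1/b)<\alpha(1-b)$. By the intermediate value theorem, there are $v\in(0,b)$ and $q\in(0,\alpha)$ with

$$b\log(1/v)=\alpha(1-v),\qquad(1-q)v=(1-q/\alpha)b .$$

With probability $q$, reject everything without sampling. Otherwise use the procedures behind (12) at level $\tilde\alpha=(\alpha-q)/(1-q)$ and with budget fraction $v$. The FDR is at most $q+(1-q)\tilde\alpha=\alpha$, and the budget is respected because $v/\tilde\alpha=b/\alpha$. The guaranteed power approaches

$$q+(1-q)v(1+\log(1/v))=q+(1-q)v+(\alpha-q)(1-v)=v+\alpha(1-v),$$

which matches the upper bound at this $v$. This proves (5).

Finally, the expression minimized in (5) is always at least $\alpha$, and its value at $v=b$ tends to $\alpha$ as $b\downarrow0$. ∎
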